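# A Sharp Noise Threshold for RBF Finite Automata with Analog Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recurrent networks of continuous units simulate an $m$-state finite automaton robustly with about $\sqrt m$ units, provided that every input signal is close to 0 or 1. We determine the cost of simulation when input signals range over $[0,1]$. The network must then answer correctly, on words of any length, whenever all ways of replacing the intermediate signals by bits give the same answer. Unit states lie in $[0,1]$, and every connection suffers its own adversarial error of at most $\varepsilon$. For $\varepsilon<1/4$, the worst-case number of continuous units is $\Theta(m)$. For $1/4\le\varepsilon<1/2$, it lies between $\Omega(2^m/\sqrt m)$ and $O(2^m)$. The upper bounds are attained by RBF (radial basis function) units with the maximum norm and a trapezoidal activation function. The lower bounds hold for arbitrary continuous units and any fixed time overhead. They are proved for a modified counter which, for $m$ a power of two, needs only $O(\log m)$ units if the inputs are binary or the units may be discontinuous.

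*Key words:* Radial basis function; Finite automaton; Analog noise; Metastability; Lower bound

## 1 Neuromata and Analog Inputs

A deterministic finite automaton with $m$ states can be implemented by a recurrent network, or *neuromaton*, of $O(\sqrt m)$ threshold units [10,13] (see also [2]). Such simulations carry over to sigmoidal units and withstand bounded analog noise [4,14,18]. Šorel and Šíma [19] obtained a robust simulation by $O(\sqrt{m\log m})$ RBF units with the maximum norm. Together, these results suggest that continuity and bounded noise cost an automaton almost nothing.

They all assume, however, that the input has already been digitized, so that each signal is close to one of two nominal levels. A network attached to an analog source also receives the values in between. A threshold unit simply rounds them. A continuous device cannot always do so, because some inputs leave it in an intermediate state. This is the phenomenon of metastability [15]. The most one can reasonably demand is a correct answer whenever *the answer does not depend on how the intermediate signals are rounded*. We call a neuromaton with this property *tolerant*. The task has the largest possible margin: a word that must be accepted and an equally long word that must be rejected are at distance 1 in the maximum norm.

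In circuit design this demand is studied by means of three-valued logic [9,11]. In that model, hazard-free circuits can be exponentially larger than ordinary ones [12], and the hazard-free implementation of transducers in [3] is exponential in the number of states. The model postulates that an indeterminate signal spreads in the worst possible way. Its lower bounds therefore do not apply as they stand to analog networks, which may process intermediate values deliberately. The known lower bounds of order $\sqrt m$ for neuromata [10,13] count networks and depend on the type of unit.

The present paper determines the size of tolerant neuromata assuming only that the units are continuous and have states in $[0,1]$. Noise acts on each connection separately and is bounded by $\varepsilon$. Table 1 gives the results for the counter $C_m$ defined in Section 2. Its last two rows also describe the worst case over all $m$-state automata, up to a factor $O(\sqrt m)$ in the last row.

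Table 1. The number of units needed for $C_m$, where $m$ is a power of two.

| inputs | units | noise | size |
|---|---|---|---|
| binary | continuous | $\varepsilon<1/2$ | $O(\log m)$ |
| analog | discontinuous | $\varepsilon<1/2$ | $O(\log m)$ |
| analog | continuous | $0\le\varepsilon<1/4$ | $\Theta(m)$ |
| analog | continuous | $1/4\le\varepsilon<1/2$ | $\Theta(2^m/\sqrt m)$ |

Thus continuity alone can cost an exponential increase in size, and a second exponential appears exactly at $\varepsilon=1/4$.

Section 3 constructs the networks from maximum-norm RBF gates similar to those of [19]. It borrows the encoding of states by subsets from [3]. The use of copies of a signal, at most one of which is indeterminate, comes from the masking registers of [9].

Section 4 derives the linear lower bound from the van Kampen–Flores theorem. Related topological arguments bound the dimension of continuous encodings in approximation theory [7].

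Section 5 contains the main lower bound. Noise is known to reduce an analog network to a finite machine [5,14]. We show that from $\varepsilon=1/4$ on, it can force the exact behavior of a three-valued machine. A conjugation identity in a subgroup of the transition monoid then yields exponentially many pairs of words, each of which needs a unit of its own. Superpolynomial jumps at the same noise level are also proved for almost all permutation automata and, for RBF units with a nonincreasing activation function, in the product of size and time on short words. Section 6 gives an example, and Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Noisy Recurrent Networks

A network of *size* $s$ has units $1,\ldots,s$ with states $y_j\in[0,1]$, a fixed initial state, an output unit "out", and an external *input line* carrying a value $y_0\in[0,1]$. Unit $j$ has distinct sources $i_1,\ldots,i_n\in\{0,\ldots,s\}$ and a function $f_j:\Re^n\to[0,1]$. An update of $j$ replaces its state by

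$$f_j(y_{i_1}+e_1,\ldots,y_{i_n}+e_n),\qquad |e_1|,\ldots,|e_n|\le\varepsilon. \tag{1}$$

The errors may be chosen arbitrarily for each connection and each update. A run with such errors is called an *$\varepsilon$-computation*. This is the kind of perturbation allowed by the stability condition of [19], in which each unit must cope with every vector near its nominal input.

Each input symbol is held on the input line for $\tau$ steps, where $\tau$ is the *time overhead*. During these steps, fixed sets of units $\alpha_1,\ldots,\alpha_\tau$ are updated in turn, each set in parallel. Every unit belongs to at least one of them.

The network is *continuous* if all the functions $f_j$ are continuous. It is an *RBF network* with activation function $\sigma:[0,\infty)\to[0,1]$ if

$$f_j(\vec u)=\sigma\left(\|\vec u-\vec c_j\|/b_j\right)$$

for centers $\vec c_j$ and widths $b_j>0$. Throughout, $\|\cdot\|$ is the maximum norm.

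### 2.2 Tolerant Neuromata

Consider an automaton with state set $Q$, $|Q|=m$, transition function $\delta:Q\times\{0,1\}\to Q$, initial state $q_0$, and accepting set $F$. A *word* is a finite sequence $x$ of symbols from $[0,1]$. Symbols other than 0 and 1 are *ambiguous*. A *resolution* of $x$ is obtained by replacing each ambiguous symbol by 0 or 1, independently of the others. Let $R(x)\subseteq Q$ be the set of states reached on the resolutions of $x$.

A network is an *$(\varepsilon,r)$-tolerant neuromaton* for the automaton if every $\varepsilon$-computation on every nonempty word $x$ with at most $r$ ambiguous symbols ends with

$$y_{\rm out}>\tfrac12\ \text{ if } R(x)\subseteq F,\qquad y_{\rm out}<\tfrac12\ \text{ if } R(x)\cap F=\emptyset. \tag{2}$$

For $r=\infty$ it is called *$\varepsilon$-tolerant*. The case $r=0$ is the usual robust simulation.

Words $x,x'$ are *separable* if some nonempty binary word $v$ satisfies $R(xv)\subseteq F$ and $R(x'v)\cap F=\emptyset$.

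**Lemma 1** *Let $x,x'$ be separable words, each with at most $r$ ambiguous symbols. If $\varepsilon$-computations of an $(\varepsilon,r)$-tolerant neuromaton on $x,x'$ end in states $\vec y,\vec y\,'$, then $\|\vec y-\vec y\,'\|>2\varepsilon$.*

PROOF. Suppose not, and continue both computations on the separating word $v$. Until unit $j$ is next updated, let all its outgoing connections deliver $(y_j+y'_j)/2$, which is admissible in both computations. Let all other errors be zero. Corresponding updates then produce equal states. The two outputs coincide, contrary to (2). $\Box$

### 2.3 Permutation Automata

In a *permutation automaton*, both maps $\delta_a=\delta(\cdot,a)$ are permutations. Maps are composed from left to right. Denote by $\Gamma$ the group generated by $\delta_0,\delta_1$, and put

$$g=\delta_1\delta_0^{-1}.$$

Since $\Gamma$ is finite, each of its elements is induced by a nonempty binary word.

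For even $m\ge4$, the *counter* $C_m$ has states $0,\ldots,m-1$, starts in 0, and accepts in the even states. Symbol 0 adds one modulo $m$. Symbol 1 first exchanges states 0 and 1, and then adds one modulo $m$. Here $g$ is the transposition $(0\ 1)$, and $\Gamma$ is the full symmetric group. Hence, in $C_m$,

$$x,x'\text{ are separable if } R(x)\cap R(x')=\emptyset\text{ and }|R(x)|,|R(x')|\le m/2. \tag{3}$$

## 3 The Construction of Tolerant RBF Neuromata

We may assume $\varepsilon>0$, since tolerance to an error bound implies tolerance to every smaller one. Suppose that, for some $0\le\eta<1/2$ and $0<\xi_1<\xi_2$,

$$\sigma\ge1-\eta\ \text{ on }[0,\xi_1],\qquad \sigma\le\eta\ \text{ on }[\xi_2,\infty),$$

and put $b=(\varepsilon+\eta)/\xi_1$. For the given $\varepsilon$, we call $\sigma$

$$\textit{restoring}\ \text{ if }\ b\xi_2+\varepsilon\le1-\eta,\qquad \textit{splitting}\ \text{ if }\ b\xi_2+\varepsilon\le\tfrac12. \tag{4}$$

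Every splitting function is restoring. A *trapezoidal* function equals 1 on $[0,1]$, equals 0 on $[\xi_2,\infty)$, and is linear in between. If $\xi_2$ is close enough to 1, it is splitting for any given $\varepsilon<1/4$, and restoring for any given $\varepsilon<1/2$. The Gaussian function is splitting for $\varepsilon=0.01$ (Section 6).

A *literal* is a value $y_i$ or $1-y_i$. A value is *high* if it is at least $1-\eta$, *low* if it is at most $\eta$, and *clean* in either case. For literals $\lambda_1,\ldots,\lambda_n$, let $\mathrm{AND}(\lambda_1,\ldots,\lambda_n)$ be the RBF unit of width $b$ whose center has coordinate 1 for a literal $y_i$ and coordinate 0 for a literal $1-y_i$. For $n=0$ its state is $\sigma(0)$.

**Lemma 2** *If $\sigma$ is restoring, then an AND unit becomes high when all its literals are high, and low when at least one is low, regardless of the others. If $\sigma$ is splitting, the unit becomes low whenever one literal is at most $1/2$.*

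PROOF. In the coordinate of a literal $\lambda$, the distance of the received value from the center differs from $1-\lambda$ by at most $\varepsilon$. If all literals are high, the maximum distance is at most $\eta+\varepsilon=b\xi_1$. If one is low, it is at least $1-\eta-\varepsilon\ge b\xi_2$. If one is at most $1/2$, it is at least $1/2-\varepsilon$, which is at least $b\xi_2$ in the splitting case. $\Box$

For splitting $\sigma$, at least one of the two units $\mathrm{AND}(y)$ and $\mathrm{AND}(1-y)$ is therefore low, *whatever the value $y\in[0,1]$*. We call this pair a *splitter*.

**Theorem 3** *If $\sigma$ is splitting, every $m$-state automaton has an $\varepsilon$-tolerant RBF neuromaton of size $3m+3$ with time overhead 4.*

PROOF. The following four groups of units are updated in turn, where $q,q'\in Q$ and $a\in\{0,1\}$:

$$\begin{aligned}
&p_0=\mathrm{AND}(y_0),\qquad p_1=\mathrm{AND}(1-y_0),\\
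&t_{q,a}=\mathrm{AND}(1-n_q,\,1-p_a),\\
&n_{q'}=\mathrm{AND}(1-t_{q,a}\,;\ \delta(q,a)=q'),\\
&\mathrm{out}=\mathrm{AND}(n_q\,;\ q\notin F).
\end{aligned}$$

A high $p_a$ excludes the symbol $a$, and a high $n_q$ excludes the state $q$. Initially $n_{q_0}=0$ and all other $n_q$ equal 1. We claim that after every word $x$, unit $n_q$ is high for all $q\notin R(x)$ and low for at least one $q\in R(x)$.

Append a symbol $u$. Suppose that $q'\notin R(xu)$ and $\delta(q,a)=q'$. Then either $q\notin R(x)$, so $n_q$ is high, or $u=1-a$, so $p_a$ is high. In both cases $t_{q,a}$ is low. Hence $n_{q'}$ becomes high.

Next take $q\in R(x)$ with $n_q$ low. The splitter provides an $a$ with $p_a$ low. Then $u\ne1-a$, so $\delta(q,a)\in R(xu)$. Moreover, $t_{q,a}$ is high, so $n_{\delta(q,a)}$ becomes low. This proves the claim, and (2) follows by Lemma 2. $\Box$

The next construction needs no splitter. It combines the subset encoding of [3] with the classical hazard-free multiplexer (cf. [11]).

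**Theorem 4** *If $\sigma$ is restoring, every $m$-state automaton has an $\varepsilon$-tolerant RBF neuromaton of size at most $4\cdot2^m+1$ with time overhead 3. For a permutation automaton, size $4\binom m{|F|}+1$ suffices.*

PROOF. For $W\subseteq Q$, let $W_a=\{q;\ \delta(q,a)\in W\}$. Consider all the sets obtainable from $F$ by repeating these two operations. In a permutation automaton they all have $|F|$ elements. For each such $W$ introduce the units

$$t^0_W=\mathrm{AND}(1-y_0,\lambda_{W_0}),\quad t^1_W=\mathrm{AND}(y_0,\lambda_{W_1}),\quad t^2_W=\mathrm{AND}(\lambda_{W_0},\lambda_{W_1}),$$

followed by $n_W=\mathrm{AND}(1-t^0_W,1-t^1_W,1-t^2_W)$, where $\lambda_W$ denotes the literal $1-n_W$. The third step updates $\mathrm{out}=\mathrm{AND}(\lambda_F)$. Initially, $\lambda_W$ indicates whether $q_0\in W$.

We claim that after a word $x$, literal $\lambda_W$ is high if $R(x)\subseteq W$ and low if $R(x)\cap W=\emptyset$. Append a symbol $u$, and suppose first that $u=a$ is binary. If $R(xu)\subseteq W$, then $\lambda_{W_a}$ is high, and so is $t^a_W$. If $R(xu)\cap W=\emptyset$, then $\lambda_{W_a}$ is low, and all three units $t_W^i$ are low.

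Now let $u$ be ambiguous. In the first case both $\lambda_{W_0}$ and $\lambda_{W_1}$ are high, and so is $t^2_W$. In the second case both are low, and so are all three units $t_W^i$. The claim follows, and $W=F$ gives (2). $\Box$

Succinctly described automata have smaller neuromata when few symbols are ambiguous. Say that an automaton has *circuit size* $S$ if, for some binary encoding of its states, the new state and its acceptance bit are computed by $S$ gates, each a conjunction of literals. By [19, Lemma 1], one can always take $S=O(\sqrt{m\log m})$.

For $m$ a power of two, $C_m$ has $S=O(\log m)$. Indeed, the exchange flips the lowest bit when the input is 1 and all other bits are 0. The increment flips a bit when all lower bits are 1.

**Theorem 5** *Consider an automaton of circuit size $S$.*

*(i) If $\sigma$ is restoring, it has an $(\varepsilon,0)$-tolerant RBF neuromaton of size $O(S)$.*

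*(ii) For $\varepsilon<1/2$, it has an $\varepsilon$-tolerant RBF neuromaton of size $O(S)$ with a discontinuous activation function.*

*(iii) If $\sigma$ is splitting and $r\ge1$, it has an $(\varepsilon,r)$-tolerant RBF neuromaton of size $O(r(S+\log r))$ with time overhead $O(S+\log r)$.*

PROOF. (i) Replace the gates by AND units, update them layer by layer, and copy the new state into a final layer that is fed back. By Lemma 2, all values stay clean.

(ii) Use the same network with width $1/2$ and the indicator function of $[0,1]$ as $\sigma$. Read the input through a single unit $\mathrm{AND}(y_0)$. All states are exactly binary, and the network follows one resolution of the input.

(iii) Attach to the input line a complete binary tree of splitters, of the least depth that gives $2r+1$ or more leaves. From each leaf take the literal that cancels the negations on its path. A binary input is then reproduced cleanly at all leaves. For any input, a clean node has two clean children, and any other node has at least one. Thus at most one leaf is not clean.

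Feed $2r+1$ distinct leaves to $2r+1$ copies of the network from (i). On a word with at most $r$ ambiguous symbols, at least $r+1$ copies receive only clean values. Each of them follows some resolution, so each gives the answer required by (2).

Finally, take the middle output of a sorting network applied to the answers. This needs $O(r\log 2r)$ AND and OR gates in depth $O(\log 2r)$ [1], with OR expressed through AND and literals. Suppose $r+1$ answers are high, and evaluate the Boolean sorting network with these inputs set to 1 and the rest to 0. By Lemma 2 and induction, every wire carrying 1, including the middle output, is high in the RBF network. The low case is symmetric. $\Box$

## 4 The Cost of Continuity

Both lower bounds use words in which one ambiguous symbol switches a prescribed transformation on or off.

**Lemma 6** *Consider a permutation automaton. Let $\theta$ be a morphism from $\{0,1\}^\star$ onto a finite monoid $M$, and let $\pi:M\to\Gamma$ be a morphism such that $\pi(\theta(w))$ is the permutation induced by $w$. Then $M$ contains a group $G$, with identity $e$, and a conjugacy class $K$ of $G$ with these properties:*

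*(i) $\pi(K)$ is the conjugacy class of $g$ in $\Gamma$.*

*(ii) For every $k\in K$ there are binary words $u_k,v_k$ with $\theta(u_k0v_k)=e$ and $\theta(u_k1v_k)=k$.*

PROOF. We start with a standard fact about finite monoids. Choose an idempotent $e$ for which $G=eMe$ is smallest. Any element of $G$ has an idempotent power $f\in G$. Since $fMf\subseteq G$, minimality gives $e\in fMf$, whence $e=fe=f$. Thus $G$ is a group with identity $e$.

The permutation $\pi(e)$ is idempotent and so is the identity. Therefore $\pi(G)=\Gamma$. Put $g_a=e\theta(a)e$, and let $K$ be the conjugacy class of $g_1g_0^{-1}$. This gives (i).

For $k=h^{-1}g_1g_0^{-1}h$, choose words with $\theta(u_k)=h^{-1}$ and $\theta(v_k)=g_0^{-1}h$. Then $\theta(u_kav_k)=h^{-1}g_ag_0^{-1}h$, which gives (ii). $\Box$

Let $P_r$ be the space of probability vectors on $\{1,\ldots,2r+3\}$ with at most $r+1$ nonzero entries. The van Kampen–Flores theorem [16, Section 5.1] states that for $r\ge1$, every continuous map $P_r\to\Re^{2r}$ takes the same value at two vectors with disjoint supports.

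**Theorem 7** *Let $m$ be even, $1\le r\le m/2-2$, and $\varepsilon\ge0$. Every continuous $(\varepsilon,r)$-tolerant neuromaton for $C_m$ has at least $2r+1$ units. In particular, a continuous $\varepsilon$-tolerant one has at least $m-3$ units.*

PROOF. Apply Lemma 6 with $M=\Gamma$. For $z=1,\ldots,2r+3$, it gives binary words $u_z,v_z$ such that $u_z0v_z$ induces the identity and $u_z1v_z$ induces $(0\ z)$. For $p\in P_r$, concatenate the words

$$u_z\ \frac{p_z}{\|p\|}\ v_z,\qquad z=1,\ldots,2r+3,$$

to obtain a word $x(p)$. Its length is fixed, and its symbols depend continuously on $p$.

At least one of the symbols $p_z/\|p\|$ equals 1, so at most $r$ symbols are ambiguous. In any resolution, the first block whose variable symbol is 1 moves the automaton from 0 to some $z$ in the support of $p$. All later blocks fix $z$. Hence $R(x(p))$ is contained in the support of $p$.

The network state after the error-free computation on $x(p)$ is a continuous function of $p$. If $s\le2r$, it takes the same value at two vectors $p,p'$ with disjoint supports. The words $x(p),x(p')$ are separable by (3), contradicting Lemma 1. For the last assertion take $r=m/2-2$. $\Box$

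This proof uses no noise. It applies to networks with exact real arithmetic, however steep their activation functions are.

## 5 The Noise Threshold

Throughout this section the network is continuous and $\varepsilon\ge1/4$, except where Theorem 12 states otherwise. Put $\varrho(0)=1/4$ and $\varrho(1)=3/4$. To unit $j$ assign the Boolean function

$$\varphi_j(z_1,\ldots,z_n)=1\quad\text{iff}\quad f_j(\varrho(z_1),\ldots,\varrho(z_n))\ge\tfrac12. \tag{5}$$

These functions define a binary-state network with the same connections and update schedule. Its unit $j$ starts in state 1 iff $y_j\ge1/2$ initially. Let $\beta(w)\in\{0,1\}^s$ be its state after a binary word $w$.

The binary network can also be run on words over $\{0,\frac12,1\}$, with each unit holding a nonempty set $B_j\subseteq\{0,1\}$. Initially these are the singletons of the initial bits. On symbols $0,\frac12,1$ the input line holds $\{0\},\{0,1\},\{1\}$, respectively. An update replaces $B_j$ by $\varphi_j(B_{i_1}\times\cdots\times B_{i_n})$. Let $B(x)=B_1\times\cdots\times B_s$ be the box reached after $x$.

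**Lemma 8** *Let $x,x'$ be words over $\{0,\frac12,1\}$.*

*(i) For every resolution $w$ of $x$, we have $\beta(w)\in B(x)$.*

*(ii) Some $\varepsilon$-computation on $x$ satisfies, at all times,*

$$y_j<\tfrac12\ \text{ if } B_j=\{0\},\qquad y_j\ge\tfrac12\ \text{ if } B_j=\{1\},\qquad y_j=\tfrac12\ \text{ if } B_j=\{0,1\}. \tag{6}$$

*(iii) If the network is $(\varepsilon,r)$-tolerant and $x,x'$ are separable, each with at most $r$ ambiguous symbols, then $B(x)\cap B(x')=\emptyset$.*

PROOF. Part (i) follows by induction on time.

For (ii), condition (6) holds initially and always holds on the input line. Since states lie in $[0,1]$, it implies

$$|y_i-\varrho(z)|\le\tfrac14\qquad\text{for every } z\in B_i. \tag{7}$$

At an update of $j$, the errors can therefore deliver $(\varrho(z_1),\ldots,\varrho(z_n))$ for any $\vec z\in B_{i_1}\times\cdots\times B_{i_n}$. They can also deliver any convex combination of these vectors.

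If the new $B_j$ is a singleton, deliver any one of the vectors, and (6) follows from (5). Otherwise $f_j<1/2$ at one of them and $f_j\ge1/2$ at another. By continuity, $f_j=1/2$ at some point of the segment between them, and we deliver that point. Different units have different incoming connections, so these choices do not interfere.

For (iii), suppose that the boxes have a common point. By (7), the final states of the two computations from (ii) are at distance at most $1/2\le2\varepsilon$. This contradicts Lemma 1. $\Box$

Now consider a permutation automaton. Let $\theta(w)$ be the pair of maps that a binary word $w$ induces on $\{0,1\}^s$, through the binary network, and on $Q$. These pairs form a finite monoid $M$, and $\pi$ is the projection to the second component. The state $\beta(w)$ depends only on $\theta(w)$, so we also write it as $\beta(\theta(w))$.

Take $G$, $e$, and $K$ from Lemma 6. For $k\in K$, let

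$$\langle k\rangle=u_k\,\tfrac12\,v_k.$$

The two resolutions of this word have $\theta$-values $e$ and $k$.

**Lemma 9** *Let the network be $(\varepsilon,2\ell)$-tolerant, where $\ell\ge1$, and let $Z$ be a set of $2\ell$ integers. Choose $\gamma\in K$, elements $h_z\in K$ for $z\in Z$, and a binary word $w$ with $\theta(w)=\gamma^{-1}$. Put $k_z=h_z^{-1}\gamma h_z\in K$. For each $\ell$-element set $U\subseteq Z$, define*

$$x_U=\prod_{z\in U}\langle h_z\rangle,\qquad x'_U=w\prod_{z\in Z\setminus U}\langle h_z\rangle\prod_{z\in Z\setminus U}\langle k_z\rangle, \tag{8}$$

*where products denote concatenation in increasing order of $z$. If $x_U,x'_U$ are separable for every such $U$, then $s\ge\binom{2\ell}{\ell}$.*

PROOF. Resolving all ambiguous symbols of $x_U$ by 0 gives the value $e$. For $z\in U$, resolving only the one in $\langle h_z\rangle$ by 1 gives $h_z$. For $z\in Z\setminus U$, resolve in $x'_U$ only the ambiguous symbols of $\langle h_z\rangle$ and $\langle k_z\rangle$ by 1. This gives

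$$\gamma^{-1}h_zk_z=\gamma^{-1}h_zh_z^{-1}\gamma h_z=h_z.$$

Lemma 8(i) thus yields

$$\beta(e)\in B(x_U),\qquad \beta(h_z)\in B(x_U)\ \text{ for } z\in U,\qquad \beta(h_z)\in B(x'_U)\ \text{ for } z\in Z\setminus U. \tag{9}$$

The words in (8) have at most $2\ell$ ambiguous symbols. By Lemma 8(iii), the boxes $B(x_U)$ and $B(x'_U)$ are disjoint. So there is a unit $j(U)$ at which they hold different singletons. By (9), the singleton of $B(x_U)$ consists of the $j(U)$th bit of $\beta(e)$.

Suppose that $j(U)=j(V)=j$ for some $U\ne V$. Then $B(x_U)$ and $B(x_V)$ hold the same singleton at $j$, and $B(x'_V)$ holds the other one. Hence $B(x_U)\cap B(x'_V)=\emptyset$. However, there is a $z\in U\setminus V$, and by (9) both boxes contain $\beta(h_z)$. This contradiction shows that the units $j(U)$ are distinct. $\Box$

**Theorem 10** *Let $m$ be even, $1\le\ell\le m/2-1$, and $\varepsilon\ge1/4$. Every continuous $(\varepsilon,2\ell)$-tolerant neuromaton for $C_m$ has at least $\binom{2\ell}\ell$ units. For $1/4\le\varepsilon<1/2$, the least size $s$ of a continuous $\varepsilon$-tolerant neuromaton for $C_m$ satisfies*

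$$\binom{m-2}{m/2-1}\le s\le4\binom m{m/2}+1. \tag{10}$$

PROOF. Let $Z=\{2,\ldots,2\ell+1\}$. By Lemma 6(i), we can choose $\gamma$ and $h_z$ with $\pi(\gamma)=(0\ 1)$ and $\pi(h_z)=(0\ z)$. Then $\pi(k_z)=(1\ z)$.

Clearly $R(x_U)\subseteq\{0\}\cup U$. In $x'_U$, the prefix $w$ leads to state 1, which the words $\langle h_z\rangle$ leave fixed. Hence $R(x'_U)\subseteq\{1\}\cup(Z\setminus U)$. These two sets are disjoint and have $\ell+1\le m/2$ elements each, so (3) and Lemma 9 apply.

Taking $\ell=m/2-1$ gives the lower bound in (10). The upper bound is Theorem 4 with a trapezoidal activation function. $\Box$

Both sides of (10) are $\Theta(2^m/\sqrt m)$. Together with Theorems 3, 5, and 7, this proves Table 1. The worst-case bounds over all automata follow from Theorems 3, 4, 7, and 10, with an unreachable state added when $m$ is odd.

The threshold also governs the dependence on the number of ambiguous symbols. Let $m$ be a power of two and $2\le r\le m/2-2$. Below the threshold, $C_m$ needs between $2r+1$ and $O(r\log m)$ continuous units. At and above it, $C_m$ needs $\Omega(2^r/\sqrt r)$.

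A superpolynomial jump is in fact typical. In the next theorem, "almost all" refers to a uniform and independent choice of $\delta_0$, $\delta_1$, and $F$, as $m\to\infty$.

**Theorem 11** *For almost all $m$-state permutation automata, every continuous $\varepsilon$-tolerant neuromaton with $\varepsilon\ge1/4$ has $2^{\Omega(\sqrt m/\log m)}$ units.*

PROOF. By Dixon's theorem [8], two random permutations generate a group containing the alternating group with probability tending to 1. The permutation $g$ is uniform, so its expected number of cycles is at most $1+\ln m$. Hence, for almost all automata, $\Gamma$ contains the alternating group, $g$ has a cycle of length at least $m/\ln^2m$, and both $F$ and $Q\setminus F$ have at least $m/3$ elements. Fix such an automaton.

Take the largest $\ell$ with $(2\ell+2)(2\ell+3)\le m/\ln^2m$, and let $Z=\{2,\ldots,2\ell+1\}$. Identify

$$X=(\{0,1\}\cup Z)\times\{0,\ldots,2\ell+2\}$$

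with a subset of $Q$ so that $q_0=(0,2)$. For large $m$ we have $|X|\le m-2$, so every injection $X\to Q$ extends to an element of $\Gamma$.

For a transposition $\rho$ of $\{0,1\}\cup Z$, consider the partial map

$$\hat\rho:(a,i)\mapsto(\rho(a),i+1),\qquad i\le2\ell+1.$$

Its graph consists of disjoint paths. Placing them one after another along the long cycle of $g$ defines an injection $X\to Q$, which we extend to $h\in\Gamma$. Then $hgh^{-1}$ extends $\hat\rho$.

By Lemma 6(i), we can thus choose $\gamma,h_z\in K$ such that $\pi(\gamma)$ extends $\hat\rho$ for $\rho=(0\ 1)$, and $\pi(h_z)$ extends $\hat\rho$ for $\rho=(0\ z)$. It follows that $\pi(k_z)$ agrees with $\hat\rho$ for $\rho=(1\ z)$ whenever $1\le i\le2\ell+1$.

On $x_U$, the automaton starts in $(0,2)$ and makes at most $\ell$ such moves. On $x'_U$, it first goes to $(1,1)$ and then makes at most $2\ell$ moves. All moves are therefore covered by the formulas above. As in Theorem 10, the first coordinate ends in $\{0\}\cup U$ on $x_U$, and in $\{1\}\cup(Z\setminus U)$ on $x'_U$.

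Thus $R(x_U)$ and $R(x'_U)$ are disjoint subsets of $X$. Some element of $\Gamma$ maps them into $F$ and $Q\setminus F$, respectively. Lemma 9 applies with $\ell=\Theta(\sqrt m/\log m)$. $\Box$

The words in (8) depend on the network and may be extremely long. If time is counted as well, the threshold already appears on short words. Let $L_n\subseteq\{0,1\}^{n^2}$ consist of the adjacency matrices of bipartite graphs on $n+n$ vertices that have a perfect matching. Monotone circuits for $L_n$ need size $2^{\Omega(\sqrt n)}$, by a theorem of Rao [17] that improves on [6]. We combine this with Lemma 8 and the passage from hazard-free to monotone circuits due to [12].

**Theorem 12** *Consider $(\varepsilon,n^2)$-tolerant RBF neuromata for $L_n$ with a continuous nonincreasing activation function. For $\varepsilon<1/4$, there is one with $s\tau=n^{O(1)}$. For $\varepsilon\ge1/4$, every one has $s\tau\ge2^{\Omega(\sqrt n)}$.*

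PROOF. An automaton that stores the matrix and tests it has polynomial circuit size. Theorem 5(iii) with a trapezoidal function gives the first assertion.

For the second, $\sigma$ is nonincreasing, so the inequality in (5) holds iff it holds for each coordinate distance separately. Hence each $\varphi_j$ is a constant or a conjunction of literals. Represent $B_j$ by the two bits "$0\in B_j$" and "$1\in B_j$". A conjunction can be true iff all its literals can, and it can be false iff some literal can. So an update of these bits takes $O(s)$ monotone gates.

Given a matrix $w$, run this simulation on the word $w/2$. Its input bits are constants or entries of $w$. If $w\notin L_n$, no resolution has a perfect matching, and Lemma 8(ii) gives $B_{\rm out}=\{0\}$. If $w\in L_n$, Lemma 8(ii) applied to $w$ shows that the binary network outputs 1 on $w$. Then $1\in B_{\rm out}$ on $w/2$, by Lemma 8(i). We have obtained a monotone circuit for $L_n$ of size $O(s^2\tau n^2)$. $\Box$

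## 6 An Example of a Tolerant RBF Neuromaton

For the Gaussian function $\sigma(\xi)=e^{-\xi^2}$, take

$$\varepsilon=0.01,\qquad\eta=0.02,\qquad\xi_1=0.14,\qquad\xi_2=2.$$

Then $\sigma(\xi_1)>0.98$, $\sigma(\xi_2)<0.02$, and $b=3/14$. Since $b\xi_2+\varepsilon<0.44$, the function is splitting. Table 2 bounds the splitter outputs over all admissible errors.

Table 2. The Gaussian splitter.

| $y_0$ | $p_0$ | $p_1$ |
|---|---|---|
| 0 | $<0.001$ | $>0.997$ |
| 0.5 | $<0.006$ | $<0.006$ |
| 0.8 | between 0.38 and 0.46 | $<0.001$ |
| 1 | $>0.997$ | $<0.001$ |

Consider the 15-unit network of Theorem 3 for $C_4$, on the word $(0.8,\,1,\,0)$. The successive sets of reachable states are $\{1,2\}$, $\{1,3\}$, and $\{2,0\}$, so the word must be accepted.

The first symbol leaves $p_0$ at an intermediate value. Consequently, nothing is guaranteed about the units representing the path $1,1,2$. Since $p_1$ is low, however, the path $2,3,0$ is represented cleanly. All unreachable states remain excluded. At the end, $n_1$ and $n_3$ are high, and the output is at least 0.98.

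For $C_{64}$, every continuous tolerant neuromaton has at least 61 units. A network of 195 Gaussian units suffices for $\varepsilon=0.01$, and one of 195 trapezoidal units suffices for any given $\varepsilon<1/4$. At $\varepsilon=1/4$, at least $\binom{62}{31}>4\cdot10^{17}$ continuous units are necessary.

## 7 Conclusions and Open Problems

The efficiency of robust analog neuromata depends on their inputs being digital. With analog inputs, continuous networks need, in the worst case, about one unit per automaton state. From noise $1/4$ on, they need nearly one unit per set of states. Maximum-norm RBF units attain the first bound up to a constant factor, and they do the same for the second bound on $C_m$.

The threshold relies on different connections having different errors. Suppose that all connections leaving the input line always carry the same error. A trapezoidal function with $b\xi_2\le1/2$ then provides a splitter at the input, and Theorem 3 extends to every $\varepsilon<1/2$. Theorem 7 is unaffected by this change.

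Three questions remain. The first is the largest noise level at which Gaussian units still give linear size. The second is whether the exponent in Theorem 11 can be made linear in $m$. Finally, the proof of Lemma 9 uses a group inside the transition monoid. It would be interesting to know whether automata whose monoids contain no nontrivial group have continuous tolerant neuromata of polynomial size for all $\varepsilon<1/2$.

## References

[1] M. Ajtai, J. Komlós and E. Szemerédi, Sorting in $c\log n$ parallel steps, *Combinatorica* **3** (1) (1983) 1–19.

[2] N. Alon, A.K. Dewdney and T.J. Ott, Efficient simulation of finite automata by neural nets, *Journal of the ACM* **38** (2) (1991) 495–514.

[3] J. Bund, C. Lenzen and M. Medina, Small hazard-free transducers, in: *Proceedings of the 13th Innovations in Theoretical Computer Science Conference* (LIPIcs **215**, 2022).

[4] R.C. Carrasco, M.L. Forcada, M.Á. Valdés-Muñoz and R.P. Ñeco, Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units, *Neural Computation* **12** (9) (2000) 2129–2174.

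[5] M. Casey, The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction, *Neural Computation* **8** (6) (1996) 1135–1178.

[6] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova and D. Sokolov, Monotone circuit complexity of matching, arXiv:2507.16105 (2025).

[7] R.A. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, *Manuscripta Mathematica* **63** (4) (1989) 469–478.

[8] J.D. Dixon, The probability of generating the symmetric group, *Mathematische Zeitschrift* **110** (1969) 199–205.

[9] S. Friedrichs, M. Függer and C. Lenzen, Metastability-containing circuits, *IEEE Transactions on Computers* **67** (8) (2018) 1167–1183.

[10] B.G. Horne and D.R. Hush, Bounds on the complexity of recurrent neural network implementations of finite state machines, *Neural Networks* **9** (2) (1996) 243–252.

[11] D.A. Huffman, The design and use of hazard-free switching networks, *Journal of the ACM* **4** (1) (1957) 47–62.

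[12] C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov and K. Sreenivasaiah, On the complexity of hazard-free circuits, *Journal of the ACM* **66** (4) (2019) Article 25.

[13] P. Indyk, Optimal simulation of automata by neural nets, in: *Proceedings of STACS'95* (LNCS **900**, Springer–Verlag, Berlin, 1995) 337–348.

[14] W. Maass and P. Orponen, On the effect of analog noise in discrete-time analog computations, *Neural Computation* **10** (5) (1998) 1071–1095.

[15] L.R. Marino, General theory of metastable operation, *IEEE Transactions on Computers* **C-30** (2) (1981) 107–115.

[16] J. Matoušek, *Using the Borsuk–Ulam Theorem* (Springer–Verlag, Berlin, 2003).

[17] A. Rao, Monotone circuit lower bounds from spread matchings, *Electronic Colloquium on Computational Complexity*, Report TR26-129, revision 4 (2026).

[18] J. Šíma, Analog stable simulation of discrete neural networks, *Neural Network World* **7** (6) (1997) 679–686.

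[19] M. Šorel and J. Šíma, Robust RBF finite automata, *Neurocomputing* **62** (2004) 93–110.
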